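# Geodesic Graph Neural Networks Identify Almost All Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic GNN (GDGNN) runs a graph neural network once and then pools node embeddings along shortest paths. Kong, Chen and Zhang proved that it distinguishes almost all *pairs* of $n$-node $r$-regular graphs for $3\le r<\sqrt{2\log n}$, with a cutoff distance of about $(\frac12+\epsilon)\log_{r-1}n$. We prove that GDGNN, pooling both sides of each vertical geodesic, *identifies* almost every $r$-regular graph: no non-isomorphic graph has the same embedding. The result holds for degrees up to order $\log n/\log\log n$. We also show that the cutoff needed for identification is
$$\tfrac12\log_{r-1}n+\Theta\big(\sqrt{r\log_{r-1}n}\big).$$
The main tool is a linear identity between the geodesic counts of a node and those of its neighbors. It recovers edges from an unordered collection of node embeddings.

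## 1 Introduction

A plain message passing GNN gives the same embedding to all featureless regular graphs of a given size and degree. Regular graphs are therefore a standard test for more expressive models. Theorem 1 of Kong, Chen and Zhang [1] shows that GDGNN with vertical geodesics separates two independent random $r$-regular graphs with probability $1-o(1)$ when
$$3\le r<\sqrt{2\log n},\qquad d_{max}=\Big\lceil\big(\tfrac12+\epsilon\big)\frac{\log n}{\log(r-1-\epsilon)}\Big\rceil .$$

Separating random pairs is a weak requirement, since an embedding can do so while confusing every graph with very many others. We ask whether the embedding determines the graph.

For models that exchange messages after computing distance features, this follows once the nodes have distinct features, because each node then records the names of its neighbors. GDGNN has no such round. On a regular graph it outputs one histogram per node, without recording which histograms belong to adjacent nodes.

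We show that these histograms still determine the graph. Compared with the theorem of [1], we obtain identification against all graphs, a wider range of degrees and a smaller cutoff. We also prove that the cutoff is optimal up to the constant in its second-order term.

Identification uses the vertical geodesic as defined in Equations (3) and (4) of [1], with both of its sides. The node-level model analyzed in [1] keeps only one side. For that variant we prove the same lower bound, and we extend the pairwise guarantee to our wider degree range and smaller cutoff.

## 2 Preliminaries

Graphs are simple and have no node features. We write $d(v,w)$ for distance, $N(v)$ for the neighbors of $v$, and $S_k(v)$ for the nodes at distance $k$ from $v$. For a set $B$, let $N[B]$ consist of $B$ and all its neighbors. Let $p_v(w)$ be the number of neighbors of $w$ on a shortest path from $v$ to $w$.

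The **vertical geodesic** $P_{(v,w)}$ consists of the neighbors of $v$ and of $w$ that lie on a shortest path between them. Thus $|P_{(v,w)}|=p_v(w)+p_w(v)$ when $d(v,w)\ge3$. From base GNN embeddings $\mathbf h_x$, GDGNN computes
$$\mathbf g_{(v,w)}=R^{(V)}_{gd}(\{\mathbf h_x:x\in P_{(v,w)}\})\oplus d(v,w),$$
$$\mathbf z_v=R^{(n)}(\{\mathbf g_{(v,w)}:1\le d(v,w)\le d_{max}\}),\qquad \mathbf z_G=R^{(g)}(\{\mathbf z_v\}),\tag{1}$$
where all collections are multisets. The **one-sided** variant keeps only the neighbors of $w$ in $P_{(v,w)}$.

The **profile** of $v$ is the multiset of pairs $(d(v,w),|P_{(v,w)}|)$ with $1\le d(v,w)\le d_{max}$. The **counting GDGNN** takes $\mathbf h_x=1$, sum pooling for $R^{(V)}_{gd}$, and injective $R^{(n)}$ and $R^{(g)}$. Its output is equivalent to the multiset of profiles.

A model **identifies** $G$ if $\mathbf z_H=\mathbf z_G$ implies $H\cong G$ for every graph $H$. "Almost every" and "with high probability" (whp) refer to the uniform $r$-regular graph on $\{1,\dots,n\}$, as $n\to\infty$ with $rn$ even. Throughout,
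$$q=r-1,\qquad L=\log_q n .$$

## 3 Identification by Vertical Geodesics

### 3.1 Intuition and Overview

Define
$$X_k(v)=\sum_{w\in S_k(v)}(p_v(w)-1),\qquad Y_k(v)=\#\{w\in S_k(v):p_v(w)=p_w(v)=2\}.$$
Roughly, $X_k$ counts the places where two shortest paths from $v$ merge, and $Y_k$ counts the merges whose paths leave $v$ by different edges. The neighbors of $v$ see the same merges at shifted distances. When merges do not interfere with each other,
$$\sum_{u\in N(v)}X_k(u)=X_{k+1}(v)+qX_{k-1}(v)-Y_{k+1}(v)+2Y_k(v)-Y_{k-1}(v).\tag{2}$$

At distance $L/2+j$ these counts fluctuate by about $q^j$. A wrong candidate for $N(v)$ should therefore satisfy (2) at $t$ successive distances beyond $L/2$ with probability $q^{-\Omega(t^2)}$. There are at most $n^r$ candidates, so $t$ of order $\sqrt{rL}$ should suffice. Near short cycles the identity fails, and we recover those edges separately.

### 3.2 A Neighborhood Test

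A profile does not list $X_k$ and $Y_k$ directly. For $k\ge3$ it does give
$$M_k(v)=\sum_{w\in S_k(v)}(p_v(w)+p_w(v)-2),\qquad Q_k(v)=\#\{w\in S_k(v):p_v(w)+p_w(v)=4\}.$$
Write $\nabla f_k=f_k-qf_{k-1}$. This operator removes the contributions inherited from earlier merges. Put
$$\hat X_k=\nabla^2M_k-\nabla Q_k+\nabla Q_{k-1},\qquad \hat Y_k=\nabla^2Q_k,$$
$$\hat T_k=\hat X_{k+1}+q\hat X_{k-1}-\hat Y_{k+1}+2\hat Y_k-\hat Y_{k-1}.$$
A set $U$ **passes the test for $v$ at $k$** if $\hat T_k(v)=\sum_{u\in U}\hat X_k(u)$. The test depends only on profiles.

### 3.3 Expressive Power of GDGNN

In the following statements, $r=r(n)$ satisfies $3\le r\le10^{-9}L$. This includes $3\le r\le10^{-9}\log n/\log\log n$, and hence the range of [1] for large $n$.

**Theorem 1.** *If $d_{max}\ge\frac12L+201\sqrt{rL}$, the counting GDGNN identifies almost every $n$-node $r$-regular graph.*

In the range of [1] this cutoff is $(\frac12+o(1))L$, so it is eventually smaller than theirs for every fixed $\epsilon$. The order of the second term cannot be reduced.

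**Theorem 2.** *If $d_{max}\le\frac12L+\frac1{12}\sqrt{rL}$, then under every model of the form (1), one-sided or two-sided, almost every $n$-node $r$-regular graph shares its embedding with more than $n^{rn/30}$ pairwise non-isomorphic $r$-regular graphs.*

**Proposition 3.** *At the cutoff of Theorem 1, the one-sided counting GDGNN distinguishes almost all pairs of $n$-node $r$-regular graphs.*

The proofs are in Appendices A, B and C.

**Complexity.** The second side of $P_{(v,w)}$ is the one-sided geodesic of $(w,v)$, which a graph-level GDGNN already extracts. Using it requires no further search or GNN run.

**Limitations.** The results are asymptotic, and the constants are not optimized. As in [1], they assume exact injective pooling and do not address training. We do not know whether the one-sided model identifies almost all regular graphs. We claim no optimality for the degree range or for Proposition 3.

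## 4 Related Works

**GNNs on regular graphs.** Distance encoding [2], Nested GNN [3] and $K$-hop message passing [4] have guarantees for random pairs of regular graphs, or of node sets in them. These use essentially the same degree range and radius as [1]. The closest to our setting is [4], where one layer of distance counts separates almost all pairs.

**Canonical labeling and reconstruction.** Bollobás [5] proved that, for fixed $r$, sphere sizes up to radius $(\frac12+\epsilon)L$ distinguish all nodes whp. Our Lemma 8 builds on his method of multiplying anti-concentration bounds over successive spheres. Mossel and Sun [6] showed that, for fixed $r$, reconstruction from entire rooted balls has threshold radius $\frac12(L+\log_q\log n)+O(1)$. Isaev et al. [7] obtained canonical labelings for growing degrees by color refinement from a nontrivial coloring. These methods have access to adjacency between the labeled nodes, which here must be deduced from the labels.

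## 5 Conclusions

Two-sided geodesic pooling preserves the isomorphism type of almost every sparse regular graph, with no message passing afterwards. The required cutoff is $\frac12L+\Theta(\sqrt{rL})$. The exact second-order constant and the one-sided case remain open.

# Appendix

## A Proof of Theorem 1

### A.1 The pairing model

Take $n$ large and set
$$t=\lceil10\sqrt{rL}\rceil,\quad k_0=\lceil L/2\rceil,\quad K=k_0+20t,\quad \ell=12t,\quad \rho=\lfloor L/20\rfloor,$$
$$W=\{k_0+t+1,\dots,k_0+2t\}.$$
Then $K\le\frac12L+201\sqrt{rL}\le0.51L$, $\ell\le0.004L$, $r\le t$, $q=n^{o(1)}$ and $q^{t^2}\ge n^{100r}$. Implicit constants are absolute.

In the pairing model, each node has $r$ half-edges and these are matched uniformly at random. Conditioned on being simple, the result is the uniform $r$-regular graph. We use two published facts, both valid in our range.

* **(F1)** [8] The pairing is simple with probability $\exp(-(r^2-1)/4+o(1))$, which is at least $n^{-r}$. Consequently the number of labeled $r$-regular graphs is $A_n=n^{(1/2-o(1))rn}$.
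* **(F2)** [9] These graphs form $(1+o(1))A_n/n!$ isomorphism classes.

The next lemma is a standard switching estimate.

**Lemma 4.** *Condition on a partial pairing $F$ with at most $n^{2/3}$ pairs. With or without conditioning on simplicity, two given free half-edges are paired with probability at most $(1+n^{-1/4})/(rn)$.*

*Proof.* Only the simple case needs an argument. Suppose half-edges $e,f$ at nodes $x,y$ are paired. Choose an oriented pair $(e',f')$ outside $F$, with $e'$ at a node outside $N[x]$ and $f'$ at a node outside $N[y]$. There are at least $rn-2|F|-2r(r+1)$ choices. Replace $ef,e'f'$ by $ee',ff'$. The new pairing is simple, contains $F$, and determines both the old pairing and the choice. ∎

### A.2 The neighbor identity

Fix a root $v$ in an $r$-regular graph. The *level* of $w$ is $d(v,w)$. Its neighbors one level lower, at the same level and one level higher are its *parents*, *horizontal neighbors* and *children*. A *collision* is a node with at least two non-child neighbors.

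For $u\in N(v)$, put $\delta_u(w)=d(u,w)-d(v,w)\in\{-1,0,1\}$. Then $p_w(v)=\#\{u:\delta_u(w)=-1\}$. At levels at least 2, $\delta_u(w)$ is the minimum of the values
$$\delta_u(x)\ \ (x\text{ a parent}),\qquad \delta_u(x)+1\ \ (x\text{ horizontal}),\qquad \delta_u(x)+2\ \ (x\text{ a child}),\tag{3}$$
and $p_u(w)$ is the number of neighbors attaining it. Some non-child always attains it. In particular, a non-collision has the same $\delta$-values as its parent.

**Definition A.1.** A node $w$ is *plain* if $\delta_u(w)=-1$ for one $u$, called its *branch*, and $\delta_u(w)=1$ for every other $u$. A level $m\ge2$ is *clean* if each collision at that level has exactly two non-child neighbors and has only plain parents.

At a clean level, $X_m$ counts the *merges*, meaning the nodes with two parents. Likewise $Y_m$ counts the *cross merges*, whose parents have different branches.

**Lemma 5.** *Let $k\ge6$.*

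*(a) If levels $k-2,k-1,k$ are clean for $v$, then $\hat X_k(v)=\nabla^2X_k(v)$ and $\hat Y_k(v)=\nabla^2Y_k(v)$.*

*(b) If levels $k-3,\dots,k+1$ are clean for $v$, then $\hat T_k(v)=\sum_{u\in N(v)}\nabla^2X_k(u)$.*

*Proof.* (a) Let $Z_m=\sum_{w\in S_m(v)}(p_w(v)-1)$, so that $M_m=X_m+Z_m$. Suppose levels $m-1$ and $m$ are clean.

A node $x$ at level $m-1$ with $p_x(v)\ge2$ is either a cross merge, with $p_x(v)=2$ and $q-1$ children, or a non-collision, with $q$ children. Since $x$ is not plain, its children are non-collisions and inherit its value. The only other nodes $w$ at level $m$ with $p_w(v)\ge2$ are the cross merges. Hence
$$\nabla Z_m=Y_m-Y_{m-1}.\tag{4}$$
At a clean level, $Q_m-Y_m$ counts the nodes with $p_w(v)=3$. By the same argument this number is multiplied by $q$ from level $m-1$ to level $m$. Thus $\nabla Q_m=\nabla Y_m$ and $\nabla M_m=\nabla X_m+Y_m-Y_{m-1}$. Applying $\nabla$ again proves (a).

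(b) By (a), it suffices to prove (2) whenever levels $k-1,k,k+1$ are clean. The left side of (2) sums $p_u(w)-1$ over pairs with $u\in N(v)$ and $d(u,w)=k$. Every such $w$ lies at one of these three levels.

We first count the non-children attaining the minimum in (3), minus one.

* A non-collision contributes zero.
* A node with parent $x$ and horizontal neighbor $y$ contributes zero. Indeed, since $x$ is plain, a tie would force $\delta_u(x)=\delta_u(w)=1$ and $\delta_u(y)=0$. But then (3) makes $\delta_u(y)$ equal to the value at the plain parent of $y$, which is nonzero.
* A non-cross merge at level $m$ contributes one for each $u$. It is at distance $m-1$ from its branch and at distance $m+1$ from the other $q$ neighbors of $v$.
* A cross merge at level $m$ contributes zero for its two branches. It contributes one for each of the other $q-1$ neighbors, at distance $m+1$.

These contributions total $(X_{k+1}-Y_{k+1})+q(X_{k-1}-Y_{k-1})+(q-1)Y_{k-1}$.

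A child $c$ of $w$ attains the minimum exactly when $\delta_u(w)=1$ and $\delta_u(c)=-1$. This means that $c$ is a cross merge at level $k$ and $u$ is the branch of its other parent. Each cross merge gives two such triples $(u,w,c)$. Adding $2Y_k$ proves (2). ∎

### A.3 Most levels are clean

Call a cycle *short* if its length is at most $\ell$. Let $B=B(G)$ be the set of nodes on short cycles, and put $\beta=t/(30r)$. Consider the following properties.

* **(P1)** No connected subgraph with at most $0.9L$ edges has more edges than nodes.
* **(P2)** For every $v\notin B$, at most $\beta$ of the levels $k_0+t-2,\dots,k_0+2t+1$ are unclean.

Under (P1), each ball of radius $\lfloor L/5\rfloor$ induces at most one cycle, and $G[B]$ is the disjoint union of the short cycles. Moreover,
$$\text{distinct nodes of }B\text{ are at distance greater than }0.8L\text{ in }G-E(G[B]).\tag{5}$$

In this subsection we condition on simplicity. For a root $v$, let $\mathcal F_j$ reveal all pairs with an end at a level below $j$. Call a node *tainted* if it has at least two parents or a non-plain parent. The number $\theta_j$ of tainted nodes at level $j$ is $\mathcal F_j$-measurable. Cleanliness of level $j$ is $\mathcal F_{j+1}$-measurable.

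**Lemma 6.** *Let $3\le m\le K$.*

*(a) The number of collisions at levels at most $m$ is stochastically at most twice a binomial variable of mean $q^{2m+O(1)}/n$.*

*(b) $\Pr(\text{level }m\text{ is unclean}\mid\mathcal F_{m-1})\le q^{O(1)}\,\theta_{m-1}q^m/n+n^{-0.4}$.*

*Proof.* (a) Reveal $\mathcal F_{m+1}$ one pair at a time. There are at most $3q^{m+1}$ steps. By Lemma 4, each reaches an already discovered node with conditional probability at most $6q^{m+1}/n$. Every collision is an end of such a pair.

(b) There are at most $q^m$ nodes at level $m-1$ and at most $n$ choices for a node at level $m$. By Lemma 4, each prescribed unrevealed edge costs a factor of at most $2r/n$. A non-plain node at level $m-1$ is tainted or has a horizontal neighbor. So an unclean level contains a node $w$ of one of three kinds:

1. $w$ has at least three non-child neighbors;
2. $w$ is a collision with a tainted parent;
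3. $w$ is a collision with a parent that has a horizontal neighbor.

Take three edges from $w$ to non-children in case 1. In the other cases take two, including the edge to the stated parent. If $h\le3$ of these edges are horizontal, add a parent edge at each of their $h$ other ends. In case 3, also add the horizontal edge at the parent.

The expected numbers of these configurations are at most
$$n^{1+h}q^{3m}(2r/n)^{3+h}\ \ \text{(cases 1 and 3)},\qquad n^{1+h}\theta_{m-1}q^m(2r/n)^{2+h}\ \ \text{(case 2)}.$$
Summing over $h$ and using $q^m\le n^{0.51}$ gives the bound. ∎

**Lemma 7.** *(P1) and (P2) hold whp.*

*Proof.* For (P1) we use the usual first moment count. A minimal violating subgraph is a theta graph, a dumbbell or a figure eight. Each consists of a spanning path and one further edge from each end of the path. By Lemma 4, the expected number with $m\le0.9L$ nodes is at most
$$2n^m m^2(rq)^mr^2(rn)^{-m-1}=2m^2rq^m/n.$$
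The sum over $m$ is $o(1)$.

By Lemma 6(a) and a Chernoff bound, whp every root has at most $n^{0.05}$ collisions up to level $K$. Assume this and (P1), and let $v\notin B$.

A non-plain node at level $i$ yields a cycle through $v$ of length at most $2i+1$, so $i\ge6t$. For $m$ in the range of (P2), a tainted node at level $m-1$ therefore equals or descends from a collision at level at least $6t$. At most two collisions have level at most $L/5$. Hence
$$\theta_{m-1}\le2q^{m-6t}+n^{0.05}q^{m-L/5}\le3q^{m-6t}.$$

Let $E_m$ be the event that level $m$ is unclean and $\theta_{m-1}\le3q^{m-6t}$. Since $q^{2m}/n\le q^{4t+4}$, Lemma 6(b) gives $\Pr(E_m\mid\mathcal F_{m-1})\le q^{-t}$. These bounds multiply over levels of the same parity. Thus more than $\beta$ of the events $E_m$ occur with probability at most
$$2\big((t+4)q^{-t}\big)^{\beta/2}\le2q^{-0.9t^2/(60r)}\le2n^{-3/2}.$$
A union bound over $v$ proves (P2). ∎

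### A.4 Anti-concentration

We now drop the conditioning on simplicity. In a multigraph, $p_v(w)$ counts the edges at $w$ that end a shortest path from $v$. All statistics of Section 3 are defined with this convention.

Condition on a partial pairing $F$ with at most $L^2$ pairs, and let $G_0$ be the multigraph of the remaining pairs. Fix a list of at most $L$ *sources* $(s,o)$, each a node with an integer offset $0\le o<\rho$. Designate one source and one of its half-edges. The *height* of $w$ is
$$h(w)=\min_{(s,o)}\big(o+d_{G_0}(s,w)\big).$$
A node $w$ not incident with $F$ is *private* if only the designated source attains $h(w)$, and its shortest path to $w$ is unique and starts with the designated half-edge. Let $\Lambda_\rho$ be the set of private nodes of height $\rho$.

Let $\mathcal F_j$ now reveal all pairs with an end of height below $j$. *Round $j$* passes from $\mathcal F_{j-1}$ to $\mathcal F_j$. For $\rho<j\le K$, make the following recursive definitions.

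* The $q|\Lambda_{j-1}|$ free half-edges at $\Lambda_{j-1}$ are *special*.
* A node of height at least $j$, not incident with $F$, is *open* if it receives zero, one or two half-edges in round $j$, all of them special.
* $\Lambda_j$ is the set of open nodes receiving one half-edge. These nodes are again private.
* $J_j$ is the number of open nodes receiving two.
* Pairs from special half-edges to open nodes are *hidden*. The field $\mathcal F_j^-$ reveals $\mathcal F_{j-1}$ and the non-hidden pairs of round $j$.

Call a statistic $\Delta_j$ *admissible* if $\Delta_j+J_j$ or $\Delta_j-J_j$ is $\mathcal F_j^-$-measurable.

To check admissibility we use the following observation. A path of length at most $j-o$ from an undesignated source $(s,o)$ uses no hidden pair, because both ends of such a pair are at distance at least $j-o$ from $s$. From the designated source, it can use a hidden pair only as its last edge. Therefore:

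**(O)** The counts of triples $(d(s,w),p_s(w),p_w(s))$ in $G_0$ with $d(s,w)\le j-o$ are $\mathcal F_j^-$-measurable for every source, except for the contribution of open nodes to the designated source at distance $j-o$. If $m'$ pairs are hidden, this contribution is $m'-2J_j$ nodes with $(p_s(w),p_w(s))=(1,1)$ and $J_j$ nodes with $(2,1)$.

**Lemma 8.** *Let $I$ be a set of integers in $(L/2+8,K]$, and let $\Delta_j$ be admissible for $j\in I$. Then*
$$\Pr\big(|\Lambda_\rho|\ge q^{\rho-5}\text{ and }\Delta_j=0\text{ for all }j\in I\big)\le\prod_{j\in I}q^{L/2+8-j}+e^{-n^{0.02}}.$$

*Proof.* The nodes that have height at most $K$ or are incident with $F$ carry at most $n^{0.53}$ half-edges.

*Growth.* Suppose round $j$ has $m\ge n^{0.04}$ special half-edges. Pair the non-special half-edges first. Call a step *bad* if it pairs a non-special half-edge with a special one, or pairs a special half-edge to a node that is already reached or is incident with $F$. Each bad step removes at most two of the $m$ potential members of $\Lambda_j$.

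The number of bad steps is dominated by a sum of independent Bernoulli variables of total mean at most $mn^{-0.4}$. It reaches $m/(2L)$ with probability at most $(2eLn^{-0.4})^{m/(2L)}\le e^{-n^{0.03}}$. Otherwise $|\Lambda_j|\ge(1-1/L)q|\Lambda_{j-1}|$. So, outside an event of probability $e^{-n^{0.02}}$, the bound $|\Lambda_\rho|\ge q^{\rho-5}$ implies $|\Lambda_j|\ge q^{j-7}$ for all $\rho\le j\le K$.

*One round.* The field $\mathcal F_j^-$ determines the $n'=(1-o(1))n$ open nodes and the $m'\ge|\Lambda_j|$ special half-edges in hidden pairs. Given $\mathcal F_j^-$, these half-edges are matched uniformly into the open nodes, subject to each node receiving at most two. The number of matchings with $J_j=i$ is
$$a_i=\frac{m'!}{(m'-2i)!\,i!\,2^i}\cdot\frac{n'!}{(n'-m'+i)!}\cdot r^{m'-2i}(rq)^i .$$
Hence
$$\frac{a_{i+1}}{a_i}=\frac{\lambda_i}{i+1},\qquad \lambda_i=\frac{q(m'-2i)(m'-2i-1)}{2r(n'-m'+i+1)}.$$

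Suppose $j\in I$ and $m'\ge q^{j-7}$, so that $m'\ge\sqrt n$. Then $(1-o(1))m'^2/(3n)\le\lambda_0\le n^{0.06}$. We have $a_i/a_0\le\lambda_0^i/i!$ for all $i$, and $a_i/a_0=(1-o(1))\lambda_0^i/i!$ uniformly for $i\le n^{0.1}$.

Each atom of $J_j$ is thus at most $1+o(1)$ times the largest atom of a Poisson variable of mean $\lambda_0$, which is at most $\lambda_0^{-1/2}$. By admissibility,
$$\Pr(\Delta_j=0\mid\mathcal F_j^-)\le2\sqrt n/m'\le q^{L/2+8-j}.$$
The events $\{\Delta_j=0,\ m'\ge q^{j-7}\}$ are $\mathcal F_j$-measurable, so these bounds multiply. ∎

We will use the following consequence. Take $F=\varnothing$ and admissible statistics indexed by $W$, or by $W+1$. Summing over sets $I$ of size $\lceil t/2\rceil$ and using (F1) gives
$$\Pr\big(|\Lambda_\rho|\ge q^{\rho-5},\ \Delta_j=0\text{ for at least }t/2\text{ indices}\ \big|\ \text{simple}\big)\le n^r2^t\big(q^{-t(t-8)/2}+e^{-n^{0.02}}\big)\le n^{-40r}.\tag{6}$$

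The next lemma supplies private nodes wherever a wrong candidate neighborhood is placed.

**Lemma 9.** *Let $G$ satisfy (P1), and let $U\ne N(v)$ be a set of $r$ nodes with $v\notin U$. Take $F=\varnothing$ and the sources $(v,0)$ and $(u,1)$, $u\in U$. Then some designation gives $|\Lambda_\rho|\ge q^{\rho-5}$.*

*Proof.* All relevant paths lie within distance $2\rho+4r+6<\lfloor L/5\rfloor$ of $v$, so we work in the ball of radius $\lfloor L/5\rfloor$. Its *core* consists of $v$, the cycle if there is one, and the path joining them. A node $y$ outside the core is the root of a $q$-ary tree $D_y$, attached to the rest of the ball by one edge.

The *value* of a source $(s,o)$ at $y$ is $o+d(s,y)$. A source *leads* at $y$ if it has a unique shortest path to $y$, has value at most 3, and has strictly the least value among sources outside $D_y\setminus\{y\}$. If $y\in U$ is outside the core and has level at least 2, then $y$ leads at itself.

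Choose $a\in N(v)\setminus U$. We first find a non-core node $y$, at level 2, 3 or 4, that has a leader.

* If $a$ has a non-core neighbor $y$, then either $y\in U$, or $v$ leads at $y$ with value 2.
* Otherwise $r=3$ and $a$ is the node where the path from $v$ meets the cycle. Let $a,b,b'$ be consecutive on the cycle. If some $c\in\{b,b'\}$ is in $U$, let $y$ be its non-core neighbor. Then $y\in U$, or $c$ leads with value 2. If neither is in $U$, let $y$ be the non-core neighbor of $b$. Then $y\in U$, or $v$ leads with value 3.

While $D_y$ contains a member of $U$ at depth between 1 and 4, replace $y$ by that member. This stops after at most $r$ moves, and the final $y$ has a leader. Since $q^2>r$, some grandchild $z$ of $y$ has $D_z\cap U=\varnothing$.

At $z$ the leader has value at most 5, while sources in $D_y\setminus\{y\}$ have value at least 6. All remaining sources reach $z$ through $y$, so the leader beats them too. Designate the leader and its first half-edge towards $z$. At least $q^{\rho-5}$ nodes of $D_z$ have height $\rho$, and they are private. ∎

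### A.5 Separation properties

We need three further properties.

* **(P3)** For all $v$ and all $r$-sets $U\ne N(v)$ with $v\notin U$, the set $U$ passes the test for $v$ at fewer than $t/2$ values $k\in W$.
* **(P4)** For distinct $u,u'\in B$, we have $\nabla^2X_k(u)=\nabla^2X_k(u')$ for fewer than $t/2$ values $k\in W$.
* **(P5)** If $H\ne G$ is obtained by replacing $G[B]$ with another disjoint union of short cycles covering $B$, then $|S_k^G(x)|\ne|S_k^H(x)|$ for some $x\notin B$ and $k\le K$.

**Lemma 10.** *(P3), (P4) and (P5) hold whp.*

*Proof.* We bound the probability that each fails while (P1) holds.

*(P3).* Use the sources of Lemma 9 and
$$\Delta_j=\hat T_{j-1}(v)-\sum_{u\in U}\hat X_{j-1}(u).$$
The terms of largest distance are $M_j-2Q_j$ for $v$ and $M_{j-1}-Q_{j-1}$ for $u$. In either term, a node of type $(1,1)$ contributes 0 and a node of type $(2,1)$ contributes 1. By (O), $\Delta_j$ is admissible for every designation. Apply Lemma 9 and sum (6) over the at most $n^{r+1}r(r+1)$ choices of $v$, $U$ and the designation.

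*(P4).* Use the sources $(u,0),(u',0)$ and $\Delta_j=\nabla^2X_j(u)-\nabla^2X_j(u')$, which is admissible by (O). If $u,u'\in B$, designate a half-edge of $u$ off its short cycle. By (P1), $|\Lambda_\rho|=q^{\rho-1}$. Sum (6) over at most $n^2r$ choices.

*(P5).* Suppose $H$ violates (P5). Choose an edge $uy$ of $G[B]$ that is absent from $H$, and a neighbor $x\notin B$ of $u$. Let $C$ and $C'$ be the cycles through $u$ in $G[B]$ and $H[B]$. Let $F$ consist of the pairs forming $ux$ and all short cycles of $G$ that meet $C'$. For $D\in\{C,C'\}$, define
$$h_D(w)=\min\Big\{d_{G_0}(x,w),\ \min_{s\in D}\big(1+d_D(u,s)+d_{G_0}(s,w)\big)\Big\}.$$

By (5), a path from $x$ of length at most $K$, in $G$ or $H$, can enter $B$ only at $u$ and cannot return to $B$ after leaving it. Also by (5), a $G_0$-path of length at most $K$ from $x$ or from a node of $C\cup C'$ uses no edge inside $B$. Hence, for $j\le K$,
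$$\#\{h_C=j\}=|S_j^G(x)|=|S_j^H(x)|=\#\{h_{C'}=j\}.$$

Take the sources $(x,0)$ and $(s,1+d_D(u,s))$ for $s\in D$ and $D\in\{C,C'\}$. Designate the source $(y,2)$ from $C$, with a half-edge off $C$. If $y$ lies on $C'$, its offset there is at least 3, because $uy\notin H$. So (P1) and (5) give $|\Lambda_\rho|=q^{\rho-3}$.

The statistic $\Delta_j=\#\{h_C=j\}-\#\{h_{C'}=j\}$ is admissible. Indeed, the hidden pairs add $m'-J_j$ nodes to the first count and do not affect the second. Take $I=\{k_0+9,\dots,K\}$ in Lemma 8. For fixed choices, and conditional on $F$, the event just described has probability at most $q^{-(200-o(1))t^2}$.

It remains to count the choices, weighting each by the probability that $F$ is present. By Lemma 4, given at most $L^2$ pairs, the expected number of $i$-cycles on new nodes is at most $q^i$ for $i\le\ell$. The expected number of systems of at most $\ell$ disjoint short cycles is therefore at most $\ell(2q^\ell)^\ell$.

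Each system has at most $\ell^2$ nodes, so it allows $\ell^{O(\ell)}$ choices of $C'$, $u$, $y$, the edge $ux$ and the designated half-edge. The total weight is at most $q^{(144+o(1))t^2}$. Conditioning on simplicity costs a factor of at most $n^r\le q^{t^2}$. The product of these three bounds tends to zero. ∎

### A.6 Reconstruction

Call an $n$-node $r$-regular graph *good* if it satisfies (P1)–(P5). Goodness is invariant under isomorphism, and it holds whp by Lemmas 7 and 10.

**Lemma 11.** *Two good graphs $G,H$ with the same multiset of profiles at cutoff $K$ are isomorphic.*

*Proof.* Relabel $H$ so that each node has the same profile in both graphs.

*Step 1: edges away from short cycles.* Let $v\notin N_H[B(H)]$. By (P2) and Lemma 5, the set $N_H(v)$ passes the test for $v$ at all but at most $(5+3r)\beta\le t/2$ values in $W$. The test depends only on profiles, so (P3) for $G$ gives $N_G(v)=N_H(v)$. By symmetry, the same conclusion holds if $v\notin N_G[B(G)]$.

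*Step 2: $B(G)=B(H)$.* Let $g(v)$ be the minimum of $|C|+2d(v,C)$ over cycles $C$, truncated at $\ell+3$. Under (P1), the profile determines $g(v)$. Indeed, in a ball with one cycle, the first level $m$ with $|S_m(v)|<rq^{m-1}$ has deficit 1 if $|C|+2d(v,C)=2m$, and deficit 2 if $|C|+2d(v,C)=2m-1$.

Suppose $u\in B(G)\setminus B(H)$. Then $g(u)\le\ell$, so in $H$ the node $u$ lies in a tree attached to a short cycle. Its $q$ neighbors farther from that cycle have value $g(u)+2$ and lie outside $N_H[B(H)]$. By Step 1 they are also neighbors of $u$ in $G$. But in $G$ the node $u$ has two further neighbors, on its cycle, of value $g(u)$. This gives it $r+1$ neighbors, a contradiction. By symmetry, $B(G)=B(H)=:B$.

*Step 3: edges leaving short cycles.* By Step 1, the same nodes outside $B$ have a neighbor in $B$ in both graphs. Let $v$ be such a node. By (P1), it has exactly one neighbor in $B$ in each graph, say $a_G(v)$ and $a_H(v)$. Its other $q$ neighbors lie outside $N[B]$, so by Step 1 they are the same in both graphs.

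By Lemma 5 and (P2), for all but at most $2(5+3q)\beta$ values $k\in W$,
$$\nabla^2X_k^G(a_G(v))=\hat T_k(v)-\sum_{y\in N(v)\setminus B}\hat X_k(y)=\nabla^2X_k^H(a_H(v)).$$
If $a_H(v)=a_H(v')$, the sequences $\nabla^2X_k^G$ at $a_G(v)$ and $a_G(v')$ therefore agree at all but at most $4(5+3q)\beta\le t/2$ values. Then (P4) gives $a_G(v)=a_G(v')$. The converse holds by symmetry.

Every node of $B$ has $r-2\ge1$ neighbors outside $B$. Hence $a_H(v)\mapsto a_G(v)$ is a well-defined permutation of $B$. Relabel $H$ by it, fixing all other nodes.

*Step 4: the short cycles.* Now $G$ and $H$ differ only inside $B$, and $H[B]$ is a disjoint union of short cycles. Nodes outside $B$ still have equal profiles in the two graphs. By (P5), $G=H$. ∎

*Proof of Theorem 1.* The good graphs form at least $(1-o(1))A_n/n!$ isomorphism classes. By (F2), only $o(A_n/n!)$ classes are not good.

By Lemma 11, good classes have distinct embeddings. Each class that is not good can therefore share its embedding with at most one good class. So only $o(A_n/n!)$ classes share an embedding with another $r$-regular class, and together they contain $o(A_n)$ labeled graphs.

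Finally, the multiset of profiles determines the number of nodes and all degrees. Thus a graph with the embedding of an $n$-node $r$-regular graph is itself $n$-node and $r$-regular. ∎

## B Proof of Theorem 2

Put $\tau=\sqrt{rL}/12$ and $D=\lfloor L/2+\tau\rfloor$. The *refined profile* of $v$ is the multiset of triples $(d(v,w),p_v(w),p_w(v))$ with $1\le d(v,w)\le D$. Base GNN embeddings are constant on $r$-regular graphs. So the multiset of refined profiles determines the output of every model in the theorem.

Call $v$ *typical* if:

1. it has no collision at a level at most $L/2-\tau$;
2. it has at most $q^{3\tau}$ collisions up to level $D$;
3. its levels $2,\dots,D$ are clean.

By Lemma 6(a) and Markov's inequality, conditions 1 and 2 fail with probability at most $q^{-\tau+O(1)}$. When they hold, $\theta_m\le q^{5\tau}$ for $m\le D$. By Lemma 6(b), the probability that they hold and condition 3 fails is at most $n^{-0.3}$. So each node is atypical with probability at most $q^{-\tau/2}$, and whp at most $nq^{-\tau/4}$ nodes are atypical.

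Let $O_m$ count the horizontal edges at level $m$. The refined profile of a typical node is determined by the triples $(X_m,Y_m,O_m)$ with $L/2-\tau<m\le D$. To see this, note that the sphere sizes follow from
$$|S_{m+1}|+X_{m+1}=q|S_m|-X_m-2O_m,$$
and that $Z_m$ follows from (4). No value $p_v(w)$ or $p_w(v)$ exceeds 2. The types $(2,2)$, $(2,1)$ and $(1,2)$ occur $Y_m$, $X_m-Y_m$ and $Z_m-Y_m$ times.

The number of typical refined profiles is therefore at most
$$(q^{3\tau}+1)^{3(2\tau+1)}=n^{(1/8+o(1))r}.$$
An arbitrary refined profile has at most $(n+1)^{r^2L}$ possibilities, and $rLq^{-\tau/4}\to0$. So whp the list of all $n$ refined profiles belongs to a fixed family of size at most
$$2^n\,n^{(1/8+o(1))rn}\,(n+1)^{r^2Lnq^{-\tau/4}}=n^{(1/8+o(1))rn}.$$

An isomorphism class contains at most $n!\le n^{rn/3}$ labeled graphs. The lists in this family that arise from at most $n^{rn/30}$ classes thus account for at most
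$$n^{(1/8+1/3+1/30+o(1))rn}=n^{(59/120+o(1))rn}$$
labeled graphs. By (F1), this is $o(A_n)$. ∎

## C Proof of Proposition 3

Fix the second graph $H$ and a node $v$ of the random graph $G$. The one-sided embedding of a node determines its values $X_k$. So $\mathbf z_G=\mathbf z_H$ implies that some node $x$ of $H$ has $X_k^H(x)=X_k^G(v)$ for all $k\in W$.

Use the single source $(v,0)$ and $\Delta_j=X_j^G(v)-X_j^H(x)$, which is admissible by (O). Under (P1), $v$ has a neighbor outside the core defined in Lemma 9. Designating the half-edge towards it gives $|\Lambda_\rho|=q^{\rho-1}$. Summing (6) over $x$ and the half-edge gives
$$\Pr(\mathbf z_G=\mathbf z_H)\le\Pr(\text{(P1) fails})+rn\cdot n^{-40r}=o(1),$$
uniformly in $H$. ∎
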